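\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\em Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Quadratic triangulations of Sequential Multiknapsack polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Sequential Multiple Knapsack Problem, items with divisible sizes and bounded multiplicities are assigned to knapsacks of arbitrary capacities. It is shown that the convex hull of the item vectors that can be packed has a regular unimodular flag triangulation. Hence it has the integer decomposition and integer Carath\'eodory properties, and its toric ideal has a quadratic Gr\"obner basis. The same holds for the Cayley sum of single knapsack polytopes with different capacities, which gives a weighted form of the Gale--Ryser theorem. This last result characterizes divisibility: it fails for every pair of sizes neither of which divides the other. A formula for the volume and extensions to polymatroid bounds and to two-variable systems on forests are also given.
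\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the Sequential Multiple Knapsack Problem (SMKP) consists of item types $1,\ldots,n$ and of knapsacks with integer capacities $c_1,\ldots,c_m\ge0$. Type $j$ has a positive integer size $s_j$, a positive integer bound $b_j$ and a value $v_j$. The sizes are {\em divisible}: with the types numbered from the largest to the smallest, $s_{j+1}$ divides $s_j$. A {\em packing} assigns $x_{i,j}$ items of type $j$ to knapsack $i$ in such a way that $\sum_j s_jx_{i,j}\le c_i$ for all $i$ and $x_j=\sum_i x_{i,j}\le b_j$ for all $j$. The value $\sum_j v_jx_j$ is to be maximized. It depends only on the item totals $x_j$. Let $K(c_1,\ldots,c_m)\subset\Z^n$ be the set of the vectors of totals of all packings, and let $P(c_1,\ldots,c_m)$ be its convex hull. For $m=1$, $P(c)$ is the bounded sequential knapsack polytope.

Pochet and Weismantel \cite{PW} describe $P(c)$ by inductively defined inequalities. Detti solves SMKP in polynomial time \cite{Detti09}, and in \cite{Detti14} he carries the approach of \cite{PW} over to the convex hull of a value-dependent subset of the packings. These works concern the choice of one solution. When many solutions have to be used together to meet a demand, as in cutting stock, a different property matters. A polytope $P$ has the {\em integer decomposition property} (IDP) if, for all integers $k\ge1$, every integer point of $kP$ is a sum of $k$ integer points of $P$. For knapsack polytopes this is equivalent to integer rounding in the associated covering problem \cite{BT}. A much stronger property is the existence of a {\em quadratic} (regular, unimodular and flag) triangulation \cite{HPPS}. General knapsack polytopes do not have the IDP, even when they are simplices \cite{BG}.

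Two special cases are known. If the bounds $b_j$ are redundant, the IDP of $P(c)$ is Marcotte's theorem \cite{Marcotte}; see also \cite{CGJ}. In this case $P(c)$ is a Nakajima polytope, and a quadratic triangulation is given by \cite[Theorem 2.8]{HPPS}. Recent results on that class are in \cite{CLL}. If all the sizes are equal, $P(c)$ is an alcoved polytope, and it is triangulated by the constructions of Stanley \cite{Stanley}, Sturmfels \cite[Chapter 14]{Sturmfels} and Lam and Postnikov \cite{LP}. In both cases the natural formulation, with $O(n)$ inequalities, is already integral. With different sizes and effective bounds it is not, and the facets are those of \cite{PW}. To our knowledge, even the IDP has not been studied in this case.

In this paper we ask whether sequential multiknapsack polytopes have quadratic triangulations, and whether divisibility is the right hypothesis for them. The answers are the following.
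\begin{enumerate}
\item The box $[0,b]$ has a quadratic triangulation, depending only on the sizes and the bounds, that restricts to a quadratic triangulation of $P(c_1,\ldots,c_m)$ for all $m$ and all capacities (Theorem \ref{thm:main}). Its simplices can be listed, which gives a formula for the volume (Theorem \ref{thm:count}).
\item The Cayley sum of $P(c_1),\ldots,P(c_m)$ has a quadratic triangulation (Theorem \ref{thm:main}). Thus, if each knapsack may hold at most $b_j$ items of type $j$, a demand can be packed whenever the configuration linear program is feasible, and a greedy rule packs it (Corollary \ref{cor:GR}).
\item Statement 2 holds for all instances with sizes in a set $D$ if and only if $D$ is divisible. For infinite $D$, divisibility is also equivalent to the IDP of all bounded single knapsack polytopes with sizes in $D$ (Theorem \ref{thm:iff}).
\end{enumerate}

Section \ref{sec:form} contains a formulation in the item totals. In Section \ref{sec:crit}, an exchange property is shown to imply a quadratic triangulation, and in Section \ref{sec:tri} this is applied to SMKP. The necessity of the hypotheses is discussed in Section \ref{sec:nec}. Section \ref{sec:ext} treats polymatroid bounds and two-variable systems.

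\section{A formulation in the item totals}\label{sec:form}

For $t\in\R$, let $t^+=\max\{t,0\}$. Let
\[
B=\{x\in\Z^n: 0\le x\le b\},\qquad L_j(x)=\sum_{h=1}^j s_hx_h,\qquad L_0(x)=0.
\]
The following proposition restates the partition of the knapsacks into parts used in \cite{Detti09,Detti14}.

\begin{proposition}\label{prop:tot}
Let $C_j=\sum_{i=1}^m\lfloor c_i/s_j\rfloor s_j$. Then
\[
K(c_1,\ldots,c_m)=\{x\in B: L_j(x)\le C_j \text{ for } j=1,\ldots,n\}.
\]
\end{proposition}
\begin{proof}
In each knapsack, the items of types $1,\ldots,j$ have a total size that is a multiple of $s_j$. Hence the inequalities are necessary. For the same reason, after any packing of the types $1,\ldots,j-1$ there is room for exactly $(C_j-L_{j-1}(x))/s_j$ items of type $j$. Hence they are sufficient.
\end{proof}

\noindent{\bf Example}\\
Let $s=(2,1,1)$, $b=(1,1,1)$, $m=1$ and $c_1=2$. Writing vectors as words, $K(2)=\{000,100,010,001,011\}$. The point $(\frac12,1,0)$ satisfies the inequalities of Proposition \ref{prop:tot}, but $(1,2,0)$ is not a sum of two points of $K(2)$. These three items fit into two knapsacks of capacity 2 only if one knapsack exceeds the bound $b_2$.

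\medskip
We use the standard terminology on triangulations \cite{HPPS}. A simplex with integer vertices is {\em unimodular} if every integer point of its affine hull is an integer affine combination of its vertices. A triangulation is unimodular if all its simplices are. It is {\em flag} if any vertices that are pairwise joined by edges span a simplex. A triangulation of $\conv A$, with $A$ finite, is {\em regular} if its simplices are the projections of the lower faces of $\conv\{(a,\omega(a)):a\in A\}$ for some $\omega:A\to\R$. If a lattice polytope has a quadratic triangulation, then its toric ideal has a quadratic Gr\"obner basis with squarefree initial terms, and its toric ring is normal and Koszul \cite[Sections 1.2.3 and 2.4]{HPPS}.

Let $e_1,\ldots,e_m$ be the unit vectors of $\R^m$. The {\em Cayley sum} of polytopes $P_1,\ldots,P_m\subset\R^n$ is the convex hull of $\bigcup_i\{e_i\}\times P_i$.

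\section{An exchange criterion}\label{sec:crit}

The argument of this section follows the plan of Sturmfels' sorting \cite[Chapter 14]{Sturmfels}: pairs of points are rewritten until a unique normal form is reached. Sorting equalizes the two points in every coordinate, and this can violate a knapsack constraint. Here their loads are equalized instead. Divisibility is not used in this section.

\subsection{Definition of balanced set}

Let $A$ be a finite nonempty subset of $\{e_1,\ldots,e_m\}\times\Z^n$, and let $s_1,\ldots,s_n$ be positive integers. For $a=(e_i,x)\in A$ we write $a_j=x_j$, and we call $a|_j=(e_i,x_1,\ldots,x_j)$ a {\em prefix} of $a$. Let $A_j=\{a|_j:a\in A\}$, for $j=0,\ldots,n$. A vector $d\in\Z^n$ is identified with $(0,d)\in\Z^m\times\Z^n$.

Suppose that, for $j=1,\ldots,n$, each $u\in A_{j-1}$ is given an integer $\varphi(u)$ and a finite interval of integers $I(u)$, such that $a_j\in I(a|_{j-1})$ for all $a\in A$. The $j$-th {\em level} of $a$ is
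\[
\ell_j(a)=\varphi(a|_{j-1})+s_ja_j .
\]
An ordered pair $(a,a')$ of points of $A$ is {\em movable at $j$} if $a_j-1\in I(a|_{j-1})$ and $a'_j+1\in I(a'|_{j-1})$.

\begin{definition}\label{def:exch}
$A$ has the {\em exchange property} if, for every pair $(a,a')$ movable at $j$ with $\ell_j(a)-\ell_j(a')\ge s_j$, there is $d\in\Z^n$ such that
\[
d_1=\cdots=d_{j-1}=0,\qquad d_j=1,\qquad a-d\in A,\qquad a'+d\in A.
\]
\end{definition}

To break ties, pairwise distinct numbers $\varepsilon(u)\in[0,1)$ are assigned to the prefixes. Let $\bar\ell_j(a)=\ell_j(a)+\varepsilon(a|_{j-1})$.

\begin{definition}\label{def:bal}
A pair $(a,a')$ is an {\em inversion at $j$} if it is movable at $j$ and $\bar\ell_j(a)-\bar\ell_j(a')>s_j$. A subset of $A$ is {\em balanced} if no pair of its points is an inversion at any $j$.
\end{definition}

Since levels are integers, an inversion at $j$ satisfies $\ell_j(a)-\ell_j(a')\ge s_j$.

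\begin{lemma}\label{lem:height}
If $A$ has the exchange property, there is $\omega:A\to\R$ such that
\[
\omega(a-d)+\omega(a'+d)<\omega(a)+\omega(a')
\]
for every inversion $(a,a')$ and every corresponding vector $d$ of Definition \ref{def:exch}.
\end{lemma}
\begin{proof}
Let $\omega(a)=\sum_{h=1}^n\eta^h\,\bar\ell_h(a)^2$, with $\eta>0$. For an inversion at $j$, the exchange leaves the terms with $h<j$ unchanged. The coefficient of $\eta^j$ in $\omega(a)+\omega(a')$ changes by
\[
-2s_j\bigl(\bar\ell_j(a)-\bar\ell_j(a')-s_j\bigr)<0 .
\]
There are finitely many exchanges, so every sufficiently small $\eta$ works.
\end{proof}

\subsection{Computing a balanced representation}

A {\em balanced representation} of $(k,y)\in\R^m\times\R^n$ is a vector $\lambda\in\R^A$, $\lambda\ge0$, with balanced support and with $\sum_a\lambda_aa=(k,y)$.

\begin{lemma}\label{lem:unique}
A point $(k,y)$ has at most one balanced representation. If $(k,y)$ is integer, this representation is integer.
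\end{lemma}
\begin{proof}
Let $\lambda$ be a balanced representation. For $u\in A_j$, let $\lambda_u$ be the sum of the $\lambda_a$ with $a|_j=u$. We show by induction on $j$ that these numbers are determined by $(k,y)$, and are integers if $(k,y)$ is integer. For $j=0$ they are components of $k$. For $j=n$ the claim is the lemma.

Assume the claim for $j-1$. A {\em slot} is a pair $(u,t)$ with $u\in A_{j-1}$ and $t-1,t\in I(u)$. Its {\em capacity} is $\lambda_u$, and its {\em height} and {\em content} are
\[
H(u,t)=\varphi(u)+\varepsilon(u)+s_jt,\qquad
\mu(u,t)=\sum_{a:\ a|_{j-1}=u,\ a_j\ge t}\lambda_a .
\]
The heights are pairwise distinct, $0\le\mu(u,t)\le\lambda_u$, and the total content is
\begin{equation}\label{eq:content}
\sum_{(u,t)}\mu(u,t)=y_j-\sum_{u\in A_{j-1}}\lambda_u\min I(u).
\end{equation}

Suppose that a slot $(u,t)$ is not empty while a lower slot $(u',t')$ is not full. Then the support of $\lambda$ contains a point $a$ with prefix $u$ and $a_j\ge t$, and a point $a'$ with prefix $u'$ and $a'_j\le t'-1$. The pair $(a,a')$ is movable at $j$, and
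\[
\bar\ell_j(a)\ge H(u,t)>H(u',t')\ge\bar\ell_j(a')+s_j .
\]
So it is an inversion, a contradiction.

Hence the contents are obtained by filling the slots in increasing order of height until the total \eqref{eq:content} is reached. They are determined by the capacities and by this total, and they are integers if those are. Finally, the weight of the prefix obtained by appending $t$ to $u$ is $\mu(u,t)-\mu(u,t+1)$, where $\mu(u,\min I(u))=\lambda_u$ and $\mu(u,\max I(u)+1)=0$.
\end{proof}

\begin{theorem}\label{thm:crit}
If $A$ has the exchange property, the balanced sets are the vertex sets of the simplices of a quadratic triangulation of $\conv A$.
\end{theorem}
\begin{proof}
Lift $A$ by the function $\omega$ of Lemma \ref{lem:height}, and let $S$ be the set of all points of $A$ lifted to a given lower face. Then an affine function $f$ satisfies $f\le\omega$ on $A$, with equality exactly on $S$. If $S$ contained an inversion $(a,a')$, we would have
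\[
f(a)+f(a')=f(a-d)+f(a'+d)\le\omega(a-d)+\omega(a'+d)<f(a)+f(a').
\]
Hence $S$ is balanced.

Every balanced set is linearly independent. Otherwise the sum of its points would have more than one balanced representation, against Lemma \ref{lem:unique}. Therefore $\omega$ induces a regular triangulation with balanced simplices. Conversely, the barycenter of a balanced set $S$ lies in the relative interior of a simplex of this triangulation, and by Lemma \ref{lem:unique} the vertex set of that simplex is $S$. Being balanced is a condition on pairs, so the triangulation is flag.

Let $z$ be an integer point in the affine hull of a balanced set $S$. Adding a large integer multiple of $\sum_{a\in S}a$ to $z$ makes its coefficients with respect to $S$ nonnegative. By Lemma \ref{lem:unique} they are integers. Hence $S$ spans a unimodular simplex.
\end{proof}

In particular, under the exchange property every point of the cone generated by $A$ has a balanced representation.

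\section{Triangulation of the polytopes of SMKP}\label{sec:tri}

The sizes are now divisible. Fix $\alpha_j\in\Z\cup\{-\infty\}$ and $\beta_j\in\Z\cup\{+\infty\}$, for $j=1,\ldots,n$. For an integer $c$, let
\begin{equation}\label{eq:X}
X(c)=\{x\in B:\ \alpha_j\le L_j(x)-c\le\beta_j \text{ for } j=1,\ldots,n\}.
\end{equation}
If $\alpha_j=-\infty$ and $\beta_j=0$ for all $j$, then $X(c)=K(c)$. If $\alpha_j=-\infty$ and $\beta_j=C_j$ for all $j$, then $X(0)$ is the set of Proposition \ref{prop:tot}. Covering and equality knapsacks are also of the form \eqref{eq:X}.

Given integers $c_1,\ldots,c_m$ with all $X(c_i)$ nonempty, let $A=\bigcup_i\{e_i\}\times X(c_i)$. For $a=(e_i,x)\in A$, set
\begin{equation}\label{eq:data}
\varphi(a|_{j-1})=L_{j-1}(x)-c_i,\qquad I(a|_{j-1})=\{0,\ldots,b_j\}.
\end{equation}
Thus $\ell_j(a)=L_j(x)-c_i$. The next lemma refines the familiar fact that smaller items of sufficient total size contain an exact substitute for a larger item \cite[Proposition 2.1]{Detti14}.

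\begin{lemma}\label{lem:exch}
The set $A$, with the data \eqref{eq:data}, has the exchange property.
\end{lemma}
\begin{proof}
Let $(a,a')$ be movable at $j$, let $\gamma_h=\ell_h(a)-\ell_h(a')$, and suppose that $\gamma_j\ge s_j$. One item of type $j$ is moved from $a$ to $a'$, and it is paid back, as far as possible, with items of later types. Formally, let $d_h=0$ for $h<j$ and $d_j=1$. Writing $\delta_h=L_h(d)$, define recursively
\[
d_h=-\min\{\delta_{h-1}/s_h,\ (a'_h-a_h)^+\}\qquad\text{for } h>j .
\]
Since $s_h$ divides $s_j,\ldots,s_{h-1}$, each $d_h$ is an integer. We claim that
\begin{equation}\label{eq:debt}
0\le\delta_h\le\gamma_h^+\qquad\text{for } h=j,\ldots,n.
\end{equation}
For $h=j$ we have $\delta_j=s_j\le\gamma_j$. Let $h>j$. If the minimum is attained by its first term, then $\delta_h=0$. Otherwise $\delta_{h-1}>0$, so that $\delta_{h-1}\le\gamma_{h-1}$ by induction, and
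\[
0<\delta_h=\delta_{h-1}-s_h(a'_h-a_h)^+\le\gamma_{h-1}+s_h(a_h-a'_h)=\gamma_h .
\]
This proves \eqref{eq:debt}.

The bounds of type $j$ hold for $a-d$ and $a'+d$ because the pair is movable. For $h>j$, the numbers $a_h-d_h$ and $a'_h+d_h$ lie between $a_h$ and $a'_h$, and hence in $[0,b_h]$. By \eqref{eq:debt}, for $h\ge j$ the new levels $\ell_h(a)-\delta_h$ and $\ell_h(a')+\delta_h$ lie between $\ell_h(a)$ and $\ell_h(a')$, and hence in $[\alpha_h,\beta_h]$. Nothing changes for $h<j$. So $a-d$ and $a'+d$ belong to $A$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the sizes be divisible.\\
$(i)$ The Cayley sum of $\conv X(c_1),\ldots,\conv X(c_m)$ has a quadratic triangulation. In particular, so does the Cayley sum of $P(c_1),\ldots,P(c_m)$.\\
$(ii)$ The box $[0,b]$ has a quadratic triangulation that restricts to a quadratic triangulation of $P(c_1,\ldots,c_m)$, for all $m$ and all capacities.
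\end{theorem}
\begin{proof}
Part $(i)$ follows from Lemma \ref{lem:exch} and Theorem \ref{thm:crit}. For $(ii)$, apply the same results with the single summand $X(0)$, after choosing $\varepsilon$ once for all prefixes of points of $B$. Both $B$ and $K(c_1,\ldots,c_m)$ are of the form $X(0)$, and the inversions do not depend on $\alpha$ and $\beta$. Hence the simplices of $P(c_1,\ldots,c_m)$ are the simplices of the box whose vertices lie in $K(c_1,\ldots,c_m)$.
\end{proof}

\subsection{Decomposition of the integer points}

\begin{corollary}\label{cor:idp}
Let $k,k_1,\ldots,k_m$ be positive integers.\\
$(i)$ Every integer point of $kP(c_1,\ldots,c_m)$ is a sum of $k$ points of $K(c_1,\ldots,c_m)$, of which at most $n+1$ are distinct.\\
$(ii)$ Every integer point of $k_1P(c_1)+\cdots+k_mP(c_m)$ is a sum of $k_i$ points of $K(c_i)$, for $i=1,\ldots,m$, with at most $n+m$ distinct points in all.\\
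$(iii)$ The toric ideals of the polytopes of Theorem \ref{thm:main} have quadratic Gr\"obner bases with squarefree initial terms. Their toric rings are normal and Koszul.
\end{corollary}
\begin{proof}
For $(i)$ and $(ii)$, take the balanced representation. It is integer, and its support is linearly independent. Part $(iii)$ follows from the facts recalled in Section \ref{sec:form}.
\end{proof}

Part $(ii)$ concerns a variant of SMKP in which the bounds apply to each knapsack separately. For instance, $b_j=1$ requires the copies of an item to be stored in different knapsacks. Given a demand $y\in\Z^n$, $y\ge0$, a {\em table} is an integer matrix $(x_{i,j})$ such that
\[
0\le x_{i,j}\le b_j,\qquad \sum_i x_{i,j}=y_j,\qquad \sum_j s_jx_{i,j}\le c_i .
\]
The {\em greedy rule} treats the types in the order $1,\ldots,n$. It puts each item of type $j$ into a knapsack of largest residual capacity among those holding fewer than $b_j$ items of that type. It {\em succeeds} if all items are placed and no residual capacity is negative.

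\begin{corollary}\label{cor:GR}
The following are equivalent: $(a)$ $y\in P(c_1)+\cdots+P(c_m)$; $(b)$ a table exists; $(c)$ the greedy rule succeeds, however ties are broken. Moreover, any two tables are joined by a sequence of tables in which each step changes only two rows.
\end{corollary}
\begin{proof}
Clearly $(c)$ implies $(b)$ and $(b)$ implies $(a)$. Assume $(a)$. The balanced representation of $(1,\ldots,1,y)$ is integer, so it selects one point of each $K(c_i)$ and is a table. For each type $j$, the slots of positive capacity in Lemma \ref{lem:unique} have capacity 1, and each knapsack has $b_j$ of them. Filling them in order of height is a run of the greedy rule, with ties broken by $\varepsilon$. So one run succeeds.

Every run fills $y_j$ lowest slots for the heights without $\varepsilon$. Two runs that start type $j$ with the same residual capacities can differ only in which slots of the last height $H$ they use. The knapsacks owning such slots end with residual capacity $-H$ or $s_j-H$, according to whether the slot is used. By induction on $j$, all runs give the same multiset of residual capacities. Hence $(c)$ holds.

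Finally, if the rows of a table contain an inversion, an exchange changes two rows and decreases the sum of $\omega$ over the rows. Thus every table leads to the unique balanced one.
\end{proof}

For $s_j=b_j=1$ and $\sum_jy_j=\sum_ic_i$, the tables are the $0/1$ matrices with given row and column sums. Corollary \ref{cor:GR} then reduces to the classical construction and connectivity results for these matrices \cite{Gale,Ryser}.

\subsection{Enumeration of the simplices}

Let $K=K(c_1,\ldots,c_m)$ and $P=\conv K$. We use the triangulation of Theorem \ref{thm:main}$(ii)$ and omit the constant first coordinate of the prefixes.

A {\em code} is an integer sequence $\sigma=(r_1,\ldots,r_n)$ with $1\le r_j\le jb_j$. It generates a list of prefixes, some of which are {\em marked}. At the start, the list contains only the empty prefix, unmarked. Before step $j$ it contains $j$ prefixes $u\in\Z^{j-1}$. These have $jb_j$ slots $(u,t)$, $1\le t\le b_j$, of heights $L_{j-1}(u)+\varepsilon(u)+s_jt$. Let $(u^*,t^*)$ be the $r_j$-th lowest slot. Step $j$ is as follows.
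\begin{itemize}
\item To each $u\ne u^*$, append the number of its slots lower than $(u^*,t^*)$. The new prefix is marked if $u$ was.
\item Replace $u^*$ by the marked prefix $(u^*,t^*)$ and the unmarked prefix $(u^*,t^*-1)$.
\end{itemize}
The final list $S(\sigma)$ consists of $n+1$ points of $B$. Let $o(\sigma)$ be the number of marked ones. The code is {\em admissible} if $S(\sigma)\subseteq K$.

\begin{theorem}\label{thm:count}
The number of admissible codes is $n!\operatorname{vol}(P)$. Moreover, if $E(k)$ is the number of integer points of $kP$ with all coordinates positive, then
\[
\sum_{k\ge1}E(k)\,\tau^k=\frac{1}{(1-\tau)^{n+1}}\sum_{\sigma\text{ admissible}}\tau^{o(\sigma)} .
\]
\end{theorem}
\begin{proof}
Let $H^*$ be the height of the slot chosen at step $j$. For $a\in S(\sigma)$, we have $\bar\ell_j(a)\le H^*$ if $a_j>0$, and $\bar\ell_j(a)+s_j\ge H^*$ if $a_j<b_j$. Hence $S(\sigma)$ is balanced.

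Call a weighting $\lambda$ of a list {\em proper} if it is integer, nonnegative, and positive on the marked prefixes. We claim that
\[
(r_1,\ldots,r_j,\lambda)\mapsto\Bigl(\sum_u\lambda_u,\ \sum_u\lambda_uu\Bigr),
\]
where $\lambda$ is a proper weighting of the list after step $j$, is a bijection onto the integer vectors $(k,y_1,\ldots,y_j)$ with $k\ge0$ and $1\le y_h\le kb_h$ for $h\le j$. This is clear for $j=0$. Given the list and its weights before step $j$, the slots have total capacity $kb_j$. When they are filled in order of height, choosing $y_j\in\{1,\ldots,kb_j\}$ is the same as choosing the last nonempty slot $(u^*,t^*)$ and its content in $\{1,\ldots,\lambda_{u^*}\}$. This is the same as choosing $r_j$ and splitting $\lambda_{u^*}$ between the two new prefixes, with a positive share for the marked one. Every proper weighting after step $j$ arises in this way, since merging the two shares gives a positive weight. The claim follows.

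Let $(k,y)$ correspond to $(\sigma,\lambda)$. Then $\lambda$ is the balanced representation of $(k,y)$ in $B$. By Theorem \ref{thm:main}$(ii)$ and Lemma \ref{lem:unique}, $y\in kP$ if and only if the support of $\lambda$ lies in $K$. We show that this happens if and only if $\sigma$ is admissible.

Every marked prefix has a marked extension at the next step. After step $j\ge1$, the maximum of $L_j$ over the list is attained at a marked prefix. Indeed, a prefix with positive last coordinate has $\bar\ell_j\le H^*$, so its load $L_j$ is at most that of $(u^*,t^*)$. A prefix with last coordinate 0 has load at most the previous maximum. That maximum is 0 if $j=1$, and otherwise it is, by induction, at most the load of a marked extension. Consequently, if the marked points of $S(\sigma)$ satisfy $L_j\le C_j$ for all $j$, so do all points of $S(\sigma)$. The support of $\lambda$ contains the marked points, so the equivalence holds.

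The proper weightings of an admissible code contribute $\tau^{o(\sigma)}/(1-\tau)^{n+1}$ to the series, and the other codes contribute nothing. The volume formula follows from $E(k)/k^n\to\operatorname{vol}(P)$.
\end{proof}

For $s_j=b_j=1$, $n!\operatorname{vol}(P)$ is a sum of Eulerian numbers \cite{Stanley}, and formulas of this kind for half-open hypersimplices are due to Li \cite{Li}.

\medskip
\noindent{\bf Example} (continued)\\
Two of the six codes are admissible. With the marks shown by stars,
\[
S(1,1,1)=\{000,\,001^*,\,010^*,\,100^*\},\qquad S(1,1,2)=\{001,\,010,\,011^*,\,100^*\}.
\]
Hence $P(2)$, a pyramid over a unit square, has volume $2/3!$. The series is $(\tau^2+\tau^3)/(1-\tau)^4$, in agreement with $E(k)=1^2+\cdots+(k-1)^2$.

\section{Necessity of the hypotheses}\label{sec:nec}

\subsection{Sizes that are not divisible}

The definitions of $K(c)$ and $P(c)$ make sense for arbitrary sizes.

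\begin{theorem}\label{thm:iff}
For a set $D$ of positive integers, the following are equivalent.\\
$(a)$ Of any two elements of $D$, one divides the other.\\
$(b)$ For all instances with sizes in $D$, the Cayley sum of $P(c_1),\ldots,P(c_m)$ has a quadratic triangulation.\\
$(c)$ For all instances with sizes in $D$ and four item types, every integer point of $P(c_1)+P(c_2)$ belongs to $K(c_1)+K(c_2)$.\\
If $D$ is infinite, they are also equivalent to:\\
$(d)$ For all instances with sizes in $D$, the polytope $P(c)$ has the IDP.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main} and Corollary \ref{cor:idp}, $(a)$ implies $(b)$ and $(d)$. If $(b)$ holds and $y$ is an integer point of $P(c_1)+P(c_2)$, then $(1,1,y)$ is a nonnegative integer combination of the vertices of a unimodular simplex of the Cayley sum. This gives $(c)$.

Suppose that $(a)$ fails. Then $D$ contains numbers $gp$ and $gq$, where $g$ is a positive integer and $p,q\ge2$ are coprime. For integers $\xi,\zeta\ge0$, let
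\begin{gather*}
s=(gp,\,gp,\,gq,\,gq),\qquad b=(q+\xi,\ q,\ p+\zeta,\ p),\\
c_1=gpq,\qquad c_2=g(3pq+\xi p+\zeta q),\\
y=(q+\xi+1,\ q-1,\ p+\zeta+1,\ p-1).
\end{gather*}
The points $(q,0,0,0)$ and $(0,0,p,0)$ of $B$ have total size $c_1$. The points
\[
(q+\xi,\ q,\ 2+\zeta,\ p-2)\qquad\text{and}\qquad(2+\xi,\ q-2,\ p+\zeta,\ p)
\]
of $B$ have total size $c_2$. The four points add up to $2y$. Hence $y\in P(c_1)+P(c_2)$, and $y$ has total size $c_1+c_2$.

Suppose that $y=x+x'$, with $x\in K(c_1)$ and $x'\in K(c_2)$. Both knapsacks must be full, so
\[
p(x_1+x_2)+q(x_3+x_4)=pq .
\]
Since $y_1>b_1$ and $y_3>b_3$, we have $x_1\ge1$ and $x_3\ge1$. Then $x_1+x_2$ is a positive multiple of $q$, and the left-hand side exceeds $pq$. This contradiction shows that $(c)$ fails.

If $D$ is infinite, take $r\in D$ with $r\ge3gpq$. Every integer not smaller than $pq$ is a nonnegative integer combination of $p$ and $q$. So $\xi$ and $\zeta$ can be chosen with $\lfloor r/g\rfloor=2pq+\xi p+\zeta q$. Add a fifth type of size $r$ and bound 1, and let $c=c_1+r$. The feasible points with $x_5=1$ correspond to $K(c_1)$. Since $g\lfloor c/g\rfloor=c_2$, those with $x_5=0$ correspond to $K(c_2)$. Hence $(y,1)$ lies in $2P(c)$ and is not a sum of two feasible points, and $(d)$ fails.
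\end{proof}

For instance, the integer hull of
\[
2x_1+2x_2+3x_3+3x_4+12x_5\le18,\qquad 0\le x\le(3,3,2,2,1),
\]
does not have the IDP, as the point $(4,2,3,1,1)$ shows. The last part of the proof only needs one element of $D$ that is at least three times the least common multiple of an incomparable pair. Which of the remaining finite sets satisfy $(d)$ is not determined here.

\subsection{Other polytopes with divisible sizes}

Corollary \ref{cor:idp}$(ii)$ does not extend to sums of different multiknapsack polytopes. Let $s=(4,2,1,1)$ and $b=(1,1,2,4)$, and consider $K(5,1,1,1,1,1)+K(8)+K(2)$. This set contains
\[
(1,0,2,4)+(0,1,2,4)+(0,1,0,0)\quad\text{and}\quad(0,1,2,4)+(1,1,2,0)+(0,0,2,0),
\]
but not their midpoint $(1,2,5,6)$. In fact, the third summand would contain an item of type 3, and so no item of type 1 or 2. Then each of the first two summands would contain an item of type 2, and the item of type 1 would lie in the second. The summands could hold at most $6+2+2$ of the 11 unit items.

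The IDP also fails in the variables $x_{i,j}$, by a construction in the style of \cite{LST}. Take a knapsack of capacity 2 for each edge of the Petersen graph, a type of size 1 and bound 1 for each vertex, and a type of size 2 and bound 15. A perfect matching defines a packing: its edges receive their two endpoints, and every other edge receives an item of size 2. The six perfect matchings cover each edge twice. So half the sum of their packings is an integer point of three times the convex hull of the packings. Suppose it were a sum of three packings. Each of them would fill all knapsacks and assign every vertex to an incident edge. This would partition the edges into three perfect matchings, which is impossible.

\section{Two extensions}\label{sec:ext}

\subsection{Polymatroid bounds}

Let the sizes be divisible, and let $N_1,\ldots,N_l$ be the classes of item types of equal size. On each $N_h$, let $\rho_h$ be an integer {\em rank function}, that is, a nondecreasing submodular function with $\rho_h(\emptyset)=0$. We assume $\rho_h(N_h)>0$. For a rank function $\rho$, let
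\[
Q(\rho)=\{x\ge0:\ x(S)\le\rho(S)\text{ for all } S\},\qquad\text{where } x(S)=\textstyle\sum_{j\in S}x_j .
\]
Define $K^\rho(c_1,\ldots,c_m)$ and $P^\rho(c_1,\ldots,c_m)$ as before, with the bounds $x\le b$ replaced by the conditions $x|_{N_h}\in Q(\rho_h)$, for $h=1,\ldots,l$. For example, the items of each size may be required to form an independent set of a matroid.

The following facts are classical \cite[Chapters 44 and 46]{Schrijver}. If $\rho$ is a rank function and $\nu\ge0$, then so is $\min\{\nu,\rho\}$. For rank functions $\rho^i$ on a common ground set and numbers $\lambda_i\ge0$,
\begin{equation}\label{eq:sum}
Q\Bigl(\sum_i\lambda_i\rho^i\Bigr)=\sum_i\lambda_iQ(\rho^i).
\end{equation}
If the $\rho^i$ are integer, each $Q(\rho^i)$ has integer vertices, and every integer point of $Q(\sum_i\rho^i)$ is a sum of integer points, one from each $Q(\rho^i)$.

\begin{theorem}\label{thm:poly}
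The polytope $P^\rho(c_1,\ldots,c_m)$ has the IDP. Every integer point of $P^\rho(c_1)+\cdots+P^\rho(c_m)$ belongs to $K^\rho(c_1)+\cdots+K^\rho(c_m)$.
\end{theorem}
\begin{proof}
Let $K_1,\ldots,K_k$ be either $k$ copies of $K^\rho(c_1,\ldots,c_m)$ or the sets $K^\rho(c_i)$. Consider an integer point
\[
y=\sum_{i=1}^k\sum_{a\in K_i}\lambda_{i,a}\,a,\qquad\lambda\ge0,\qquad\sum_a\lambda_{i,a}=1\ \text{ for all } i.
\]
The capacity conditions on a point $a$ depend only on the class totals $a(N_h)$, and they remain true when these totals decrease.

Each polymatroid is now replaced by a box, using the principal partition of $\rho_h$ with respect to $y$ \cite{Fujishige}. Fix $h$, and consider the points $(\rho_h(S),y(S))$, for $S\subseteq N_h$. Since $\rho_h(S)=0$ implies $y(S)=0$, the upper boundary of their convex hull is the graph of a concave nondecreasing function $G$, running from $(0,0)$ to $(\rho_h(N_h),y(N_h))$. For each edge $e$ of this graph, let $(b'_e,y'_e)$ be the difference of its endpoints, with $b'_e>0$. Introduce a new item type $e$ with the size of class $h$, bound $b'_e$ and demand $y'_e$. Let $N'_h$ be the set of these types. The points $(b'(T),y'(T))$, for $T\subseteq N'_h$, have the same upper boundary $G$. Hence, for every concave function $\Phi$,
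\begin{equation}\label{eq:equiv}
y(S)\le\Phi(\rho_h(S))\ \ \forall S\subseteq N_h\quad\iff\quad y'(T)\le\Phi(b'(T))\ \ \forall T\subseteq N'_h,
\end{equation}
because both conditions say that $\Phi\ge G$. Let $K'_i$ be the set with the capacities of $K_i$, the new types of all the classes, and the bounds $b'$.

The left side of \eqref{eq:equiv} holds for $\Phi(t)=\sum_{i,a}\lambda_{i,a}\min\{a(N_h),t\}$. By the right side and \eqref{eq:sum}, applied to every class,
\[
y'=\sum_{i,a}\lambda_{i,a}w_{i,a},\qquad\text{with}\quad w_{i,a}\in\prod_{h=1}^l Q(\min\{a(N_h),b'\}).
\]
This product has integer vertices, and they belong to $K'_i$. So $y'\in\sum_i\conv K'_i$. By Corollary \ref{cor:idp}, $y'=\sum_i z^i$ with $z^i\in K'_i$.

Let $\nu_{i,h}=z^i(N'_h)$. The right side of \eqref{eq:equiv} holds for $\Phi(t)=\sum_i\min\{\nu_{i,h},t\}$, and so the left side does too. Hence $y|_{N_h}$ is a sum of integer points of the polytopes $Q(\min\{\nu_{i,h},\rho_h\})$, for $i=1,\ldots,k$. Joining the $i$-th summands of all the classes gives a vector whose class totals are at most those of $z^i$. This vector belongs to $K_i$.
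\end{proof}

\subsection{Two-variable systems on a forest}

In the variables $z_j=L_j(x)/s_j$, the constraints of Proposition \ref{prop:tot} involve only $z_j$ and $z_{j-1}$, and the coefficient of $z_j$ is $\pm1$. The criterion of Section \ref{sec:crit} applies to every system of this form, on a path or on a forest, whether or not its linear relaxation is integral.

\begin{theorem}\label{thm:forest}
For $j=1,\ldots,n$, let $0\le\pi(j)<j$, and let $\Sigma_j$ be a finite set of inequalities
\[
\pm x_j+\kappa\,x_{\pi(j)}\le\kappa',\qquad\kappa,\kappa'\in\Z,
\]
in which both signs occur, with $x_0=0$. If $\Sigma_1\cup\cdots\cup\Sigma_n$ has integer solutions, their convex hull has a quadratic triangulation.
\end{theorem}
\begin{proof}
Let $A$ be the finite set of integer solutions. Take $m=1$, $s_j=1$ and $\varphi=0$. For $u\in A_{j-1}$, let $I(u)$ be the set of integer values of $x_j$ allowed by $\Sigma_j$. By Theorem \ref{thm:crit}, it suffices to check the exchange property.

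Let $(x,x')$ be movable at $j$, with $x_j-x'_j\ge1$. Set $d_h=0$ for $0\le h<j$ and $d_j=1$. Then $x-d$ and $x'+d$ satisfy $\Sigma_1,\ldots,\Sigma_j$. The other components are defined in order, so that each $d_h$ lies between $0$ and $x_h-x'_h$. For $h>j$, choose $\theta\in[0,1]$ with $d_{\pi(h)}=\theta(x_{\pi(h)}-x'_{\pi(h)})$, and let $d_h=\lfloor\theta(x_h-x'_h)\rfloor$.

By convexity, the points $x-\theta(x-x')$ and $x'+\theta(x-x')$ satisfy $\Sigma_h$. Their coordinates $\pi(h)$ are the integers $x_{\pi(h)}-d_{\pi(h)}$ and $x'_{\pi(h)}+d_{\pi(h)}$. For an integer value of coordinate $\pi(h)$, the system $\Sigma_h$ confines coordinate $h$ to an interval with integer endpoints. Rounding coordinate $h$ in either direction therefore preserves $\Sigma_h$. Hence $x-d$ and $x'+d$ satisfy $\Sigma_h$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PW} Y. Pochet and R. Weismantel. The sequential knapsack polytope. {\em SIAM J. Optim.}, 8:248--264, 1998.

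\bibitem{Detti09} P. Detti. A polynomial algorithm for the multiple knapsack problem with divisible item sizes. {\em Inform. Process. Lett.}, 109:582--584, 2009.

\bibitem{Detti14} P. Detti. On the Sequential Multiknapsack polytope. arXiv:1406.3131, 2014.

\bibitem{BT} S. Baum and L. E. Trotter. Integer rounding for polymatroid and branching optimization problems. {\em SIAM J. Algebraic Discrete Methods}, 2:416--425, 1981.

\bibitem{HPPS} C. Haase, A. Paffenholz, L. C. Piechnik and F. Santos. Existence of unimodular triangulations --- positive results. {\em Mem. Amer. Math. Soc.}, 270(1321), 2021. arXiv:1405.1687.

\bibitem{BG} W. Bruns and J. Gubeladze. Rectangular simplicial semigroups. In {\em Commutative Algebra, Algebraic Geometry, and Computational Methods}. Springer, 1999.

\bibitem{Marcotte} O. Marcotte. The cutting stock problem and integer rounding. {\em Math. Program.}, 33:82--92, 1985.

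\bibitem{CGJ} E. G. Coffman, M. R. Garey and D. S. Johnson. Bin packing with divisible item sizes. {\em J. Complexity}, 3:406--428, 1987.

\bibitem{CLL} J. Curtis, T. Le and C. Lowen. On smooth combinatorial products of simplices. arXiv:2609.25181, 2026.

\bibitem{Stanley} R. P. Stanley. Eulerian partitions of a unit hypercube. In {\em Higher Combinatorics}, page 49. Reidel, 1977.

\bibitem{Sturmfels} B. Sturmfels. {\em Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.

\bibitem{LP} T. Lam and A. Postnikov. Alcoved polytopes I. {\em Discrete Comput. Geom.}, 38:453--478, 2007.

\bibitem{Gale} D. Gale. A theorem on flows in networks. {\em Pacific J. Math.}, 7:1073--1082, 1957.

\bibitem{Ryser} H. J. Ryser. Combinatorial properties of matrices of zeros and ones. {\em Canad. J. Math.}, 9:371--377, 1957.

\bibitem{Li} N. Li. Ehrhart $h^*$-vectors of hypersimplices. {\em Discrete Comput. Geom.}, 48:847--878, 2012.

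\bibitem{LST} J. K. Lenstra, D. B. Shmoys and \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. {\em Math. Program.}, 46:259--271, 1990.

\bibitem{Schrijver} A. Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Fujishige} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. {\em Math. Oper. Res.}, 5:186--196, 1980.

\end{thebibliography}

\end{document}
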